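# Multiple Stopping Time POMDPs: Threshold Policies without Total Positivity & a Characterization of the Stopping Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker observes a finite Markov chain in noise and may stop at most $L$ times. Rewards are discounted, every stop has the same reward vector, and continuing earns nothing. Krishnamurthy, Aprem and Bhatt proved that threshold policies are optimal when the transition and observation matrices are totally positive of order 2 (TP2) and the reward satisfies a monotonicity condition. We improve their theorem as follows.

i) For arbitrary transition and observation matrices, and any reward vector with a positive entry, every optimal policy is a threshold policy on the lines through the vertex of largest reward. The switching curves are Lipschitz and the stopping sets $S^l$ are nested and star-shaped. A segment from $S^l$ to $S^m$ lies in $S^{l+m-1}$.

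ii) Nesting and this segment rule are the only constraints on stopping sets. Every family of closed subsets of a simplex that obeys them occurs, to arbitrary accuracy, on a section of the belief space of a larger finite model.

iii) Monotonicity on lines through the vertex of smallest reward, together with connectedness of the continue set, can fail. We determine exactly which rewards guarantee these properties for all matrices. With one stop remaining, we prove them under the earlier assumptions with the TP2 condition on the observations removed, and we show that it cannot be removed with two stops.

## 1 Introduction

In a multiple stopping time problem, a decision maker spends a limited number of stop actions on a randomly evolving reward. If the reward depends on a hidden Markov chain, the problem is a partially observed Markov decision process (POMDP). A policy is then a list of stopping sets $S^1,\dots,S^L$ in the simplex of beliefs, one for each number of stops remaining. The shape of these sets determines which parametrized policies are worth searching.

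Krishnamurthy, Aprem and Bhatt [1, Theorem 1] described this shape under three assumptions: the transition matrix $P$ is TP2, the observation matrix $B$ is TP2, and $(I-\rho P)r$ is decreasing. They concluded that some optimal policy is monotone on the lines through the first and the last vertex of the simplex, that a switching curve separates a connected stopping set from a connected continue set, and that the stopping sets are nested.

These assumptions require a single ordering of the states that suits the dynamics, the sensor and the reward. Product chains and sensors that report several features often have no such ordering. This paper shows that the switching curves exist without it.

### Main results and Organization

Section 2 states the model, which is the discounted model of [1] with a common stop reward and zero continue reward. Section 3 contains three results.

*1. Threshold policies for arbitrary $P$ and $B$.* Theorem 1 removes all three assumptions from the threshold property on lines through the best vertex, from the existence of switching curves, and from the connectedness and nesting of the stopping sets. It needs only that some reward is positive. The threshold property holds for every optimal policy, and the curves have a Lipschitz constant that does not depend on $P$, $B$, $l$ or the number of states.

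*2. Characterization of the stopping sets.* Theorem 2 is a converse. A family of closed sets can be approximated by sections of stopping sets if and only if it is nested and obeys the segment rule. This remains true within the class of models with TP2 matrices $P$ and $B$.

*3. The continue set.* The rest of the theorem in [1] concerns lines through the worst vertex and connectedness of the continue set. Theorem 3 gives a necessary and sufficient condition on the reward for this part to hold for all $P$ and $B$. It also proves this part for $l=1$ with TP2 $P$ and arbitrary $B$, and for all $l$ with TP2 $P$ and $B$. In both cases the reward condition is weaker than that of [1].

Section 4 gives examples that mark the limits of these results. Proofs are in the appendices.

### Context and Related Literature

With one stop, the stopping set is convex for any $P$ and $B$ (Lovejoy [3]). That argument uses the linearity of the value of stopping, which is lost when further stops remain. Nakai [2] proved nesting for a partially observed chain over a finite horizon. The closest work is [1]. Its single stop precursor [5, Chapter 12] also assumes that $P$ and $B$ are TP2, and both build on the likelihood ratio method of Lovejoy [4].

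Later work has kept an order structure. Hammar and Stadler [6] obtain multiple stopping thresholds for a scalar belief. Krishnamurthy [7] weakens supermodularity to interval dominance for fully observed problems. Mitsuhashi and Sasahara [8] treat a single stop model whose kernel is not TP2 by transforming it into one that is. Ano [9] studies when one-step look-ahead rules are optimal for multiple stopping.

Several of our tools are borrowed. The recursion in Lemma 1 goes back to Derman, Lieberman and Ross [10] and is used in [1]. Lemma 2(i) is the analogue of Weyl's eigenvalue inequality. It was suggested by the min–max formula of Meinshausen and Hambly [11] for marginal values, and we claim no novelty for it. The proof of Theorem 3C combines the coupling argument of [4] with a Doob-type change of measure. The contributions of this paper are Theorems 1–3.

## 2 Multiple stopping and stochastic dynamic programming

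### 2.1 POMDP Formulation

The Markov chain $X_t$ has states $\{1,\dots,S\}$, $S\ge2$, and transition matrix $P$. In state $i$ the observation equals $y$ with probability $B(i,y)$, where $y$ ranges over a finite or countable set of integers.

At each time the decision maker stops or continues. A stop at time $t$ earns $\rho^t r(X_t)$, where $0<\rho<1$, and continuing earns nothing. Actions do not affect the chain or the observations. The aim is to maximize the expected total reward using at most $L$ stops. Theorem 1 of [1] is proved for this reward structure (see Remark 3 there).

### 2.2 Belief State and Dynamic Programming

Let $\Pi$ be the simplex of beliefs, with vertices $e_1,\dots,e_S$, and let $B_y=\operatorname{diag}(B(1,y),\dots,B(S,y))$. From belief $\pi$, observation $y$ has probability $|B_yP'\pi|$, where $|x|=\sum_i x(i)$. The next belief is $B_yP'\pi$, normalized.

We extend each function $F$ on $\Pi$ to nonnegative vectors by $F(x)=|x|F(x/|x|)$ and $F(0)=0$, and we write
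$$(\Lambda F)(x)=\rho\sum_y F(B_yP'x).$$
The optimal value $V_l$ with $l$ stops remaining is the unique solution, bounded on $\Pi$, of Bellman's equation
$$V_0=0,\qquad V_l(x)=\max\{\,r'x+\Lambda V_{l-1}(x),\ \Lambda V_l(x)\,\}. \tag{1}$$
An *optimal policy* is a stationary policy that attains this maximum at every belief and every $l$. Since $V_l$ does not depend on $L$, we consider all $l\ge1$.

## 3 Optimal Multiple Stopping: Structural results

### 3.1 Definitions

Put
$$W_l=V_l-V_{l-1},\qquad U_l=\Lambda W_l,\qquad D_l(x)=r'x-U_l(x).$$
Thus $D_l$ is the advantage of stopping over continuing. The stopping and continue sets are
$$S^l=\{\pi\in\Pi: D_l(\pi)\ge0\},\qquad C^l=\Pi\setminus S^l.$$
We also write
$$g=(I-\rho P)r,\qquad r_+=\max(0,\max_i r(i)),\qquad r_-=\min(0,\min_i r(i)).$$

Let $\mathcal H_i=\{\bar\pi\in\Pi:\bar\pi(i)=0\}$. For $\bar\pi\in\mathcal H_i$, the line $\mathcal L(e_i,\bar\pi)$ consists of the beliefs $(1-\gamma)\bar\pi+\gamma e_i$, $0\le\gamma\le1$.

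A policy is *monotone on $\mathcal L(e_1)$* if, on each line through $e_1$, it never passes from stop to continue as $\gamma$ increases. It is *monotone on $\mathcal L(e_S)$* if, on each line through $e_S$, it never passes from continue to stop as $\gamma$ increases.

We call level $l$ *two-sided* if some optimal policy, with $l$ stops remaining, is monotone on both families of lines and has a connected stopping set and a connected continue set.

### 3.2 Assumptions

The assumptions of [1] are:

- **(A1)** $P$ is TP2, that is, all its $2\times2$ minors are nonnegative.
- **(A2)** $B$ is TP2.
- **(A3)** $g$ is decreasing.

Monotonicity is meant in the weak sense throughout. In our terms, [1, Theorem 1] states that under (A1)–(A3) every level is two-sided and the stopping sets are nested.

Theorems 1 and 2 need none of these assumptions. Theorem 3 uses two relaxations of (A3). Let $v$ be the value vector of the fully observed single stop problem, that is, the solution of $v=\max(r,\rho Pv)$.

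- **(A3a)** The vector $h=v-r$ is increasing.
- **(A3b)** There is a positive vector $w$ such that $(g+s\rho Pw)(i)/w(i)$ is decreasing in $i$ for both $s=s_0$ and $s=s_1$, where
$$s_0=\min_i\frac{r(i)-r_+}{w(i)},\qquad s_1=\max_i\frac{r(i)}{w(i)}.$$

**Proposition 1.** *Under (A1) and (A3), $r$ is decreasing and both (A3a) and (A3b) hold. Condition (A3b) also holds if $r$ is positive and $(Pr)(i)/r(i)$ is increasing in $i$.*

The proof is in Appendix D.

*Discussion of Assumptions.* Both relaxations are strict. Let the chain move $3\to2\to1\to1$, with $r=(4,2,1)$ and $\rho=3/4$. Then $g=(1,-1,-\tfrac12)$ violates (A3). However, $h=(0,1,\tfrac54)$ and $Pr/r=(1,2,2)$ are increasing.

### 3.3 Main Result 1: Threshold policies for arbitrary $P$ and $B$

If $\max_i r(i)\le0$, it is optimal never to stop. We exclude this case.

**Theorem 1.** *Let $P$ and $B$ be arbitrary, and number the states so that $r(1)=\max_i r(i)>0$. Then for all $l,m\ge1$:*

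**A.** *There is a function $\gamma_l:\mathcal H_1\to[0,1)$ with the following property. At the belief $(1-\gamma)\bar\pi+\gamma e_1$, stop is the only optimal action if $\gamma>\gamma_l(\bar\pi)$, and continue is the only optimal action if $\gamma<\gamma_l(\bar\pi)$. Hence every optimal policy is monotone on $\mathcal L(e_1)$.*

**B.** *The switching curve $\Gamma_l$, the graph of $\gamma_l$, is Lipschitz:*
$$|\gamma_l(\bar\pi)-\gamma_l(\tilde\pi)|\le\frac{r_+-r_-}{(1-\rho)\,r_+}\,\|\bar\pi-\tilde\pi\|_1 .$$

**C.** *The stopping sets are closed, $e_1\in S^1$, and $S^l\subset S^{l+1}$. They obey the segment rule*
$$\pi\in S^l,\ \tilde\pi\in S^m,\ 0\le\lambda\le1\quad\Longrightarrow\quad\lambda\pi+(1-\lambda)\tilde\pi\in S^{l+m-1}. \tag{2}$$
*In particular, $S^l$ is star-shaped about every point of $S^1$, and so it is connected.*

The proof is in Appendix C.1.

*Discussion.* The case $l=m=1$ of (2) is Lovejoy's convexity theorem. The index $l+m-1$ cannot be lowered, even under (A1)–(A3) (Example 1). For nonnegative rewards, the constant in part B is $1/(1-\rho)$.

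Example 2 of [1] has $r=(1,2,1)$ and is presented there as a failure of monotonicity. Theorem 1 shows that its optimal policies are threshold policies on the lines through $e_2$.

Theorem 1 also covers product chains $P=A\otimes A$, such as the 25-state example of [1]. These need not satisfy (A1). The minor on rows $(1,1),(1,2)$ and columns $(1,2),(2,1)$ equals $-A_{11}A_{12}(A_{11}A_{22}-A_{12}A_{21})$, which is negative when $A$ is strictly totally positive.

### 3.4 Main Result 2: Characterization of the stopping sets

We next show that part C of Theorem 1 cannot be supplemented by any further constraint of the same kind. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^d$.

**Theorem 2.** *Fix $\rho\in(0,1)$ and closed, possibly empty, sets $K^1,\dots,K^L\subset\Delta$. The following are equivalent.*

**(a)** *$K^1\subset\dots\subset K^L$, and whenever $l+m-1\le L$, every segment from a point of $K^l$ to a point of $K^m$ lies in $K^{l+m-1}$.*

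**(b)** *For every choice of closed sets $F^l\subset\Delta\setminus K^l$, there are a model with discount factor $\rho$ and finitely many states and observations, and an injective affine map $\iota:\Delta\to\Pi$, with the following property. For each $l\le L$, with $l$ stops remaining, stop is the only optimal action on $\iota(K^l)$ and continue is the only optimal action on $\iota(F^l)$.*

*In (b) one may also require either that the model satisfies (A1) and (A2), or that $\iota(\Delta)$ is a face of $\Pi$.*

The proof is in Appendix C.2.

*Discussion.* Take $F^l$ to be the complement of the open $\varepsilon$-neighborhood of $K^l$. Then $\iota^{-1}(S^l)$ lies between $K^l$ and that neighborhood. On any prescribed finite set of points, the match can be made exact. The number of hidden states depends on the sets and on the accuracy.

For instance, take $L=2$ and $K^1=\emptyset$. Then $K^2$ can be any closed set. So on a segment that misses $S^1$, the optimal action with two stops remaining can switch arbitrarily often, even under (A1) and (A2). On a segment that starts in $S^1$, the set $S^l$ is a single interval by Theorem 1.

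### 3.5 Main Result 3: The continue set

**Theorem 3.** *Let $r(1)=\max_i r(i)>0$ and $r(S)=\min_i r(i)$.*

**A.** *Every level is two-sided for every $P$ and $B$ if and only if*
$$r(S)\le0\qquad\text{or}\qquad r(j)\ge\rho\,r(1)\ \text{ for all } j<S. \tag{3}$$
*If (3) fails, then level 1 is not two-sided for some $P$ and $B$ that satisfy (A1) and (A2).*

**B.** *Under (A1) and (A3a), level 1 is two-sided for every $B$.*

**C.** *Under (A1), (A2) and (A3b), every level is two-sided.*

The proof is in Appendix C.3.

*Discussion.* By Proposition 1, Theorems 1 and 3C together contain the discounted case of [1, Theorem 1]. By part A, the whole conclusion of that theorem holds for arbitrary $P$ and $B$ as soon as stopping is unprofitable in one state. The same is true of every two-state model.

Part B removes the assumption on the sensor from the classical single stop problem. Its proof does not compare the laws of the observations under two beliefs. Instead it bounds the loss, relative to full observation, of running the stopping rule designed for one belief from a worse belief. Parts B and C are sufficient conditions only.

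## 4 Examples

In Examples 1 and 2 there is only one possible observation, so (A2) holds trivially. The reward from stopping at time $t$ is then $a_t(x)=\rho^t(P^tr)'x$. In both examples infinitely many $a_t$ are nonnegative, and $U_l(x)$ is the $l$-th largest of $a_1(x),a_2(x),\dots$.

**Example 1: The segment rule is sharp under (A1)–(A3).** Let $l+m\ge3$ and $N=l+m-1$. List the states as $N,N-1,\dots,-N$. The chain moves one step toward $0$ at each time and then stays there. Define $r$ by $g(i)=\operatorname{sign}(i)$. Then (A1)–(A3) hold.

For $i>0$, the number $a_t(e_i)=-a_t(e_{-i})$ is positive for $t<i$ and zero for $t\ge i$. Hence every real sequence that vanishes for $t\ge N$ equals $(a_t(x))_t$ for some $x\ge0$. Choose $x,z\ge0$ such that

- $a_0(x)=a_0(z)=1$;
- $a_t(x)=3$ for $1\le t\le l-1$;
- $a_t(z)=3$ for $l\le t\le l+m-2$;

and all other terms are zero. Then $D_l(x)=D_m(z)=1$, while $D_{l+m-2}(x+z)=-1$. With $l=m=2$, this shows that $S^2$ need not be convex under the assumptions of [1].

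**Example 2: (A1) cannot be dropped from Theorem 3B or 3C.** Let the chain move $1\to3$, $2\to3$, $3\to1$. Take $\rho=\frac12$ and $r=(9,2,2)$. Then $g=(8,1,-2.5)$ satisfies (A3). It gives $v=(9,2.25,4.5)$ and $h=(0,0.25,2.5)$, so (A3a) holds, and (A3b) holds with $w=\mathbf 1$. Since $a_{t+2}=a_t/4$ for $t\ge1$,
$$D_1(\pi)=\min\{8\pi(1)+\pi(2)-2.5\pi(3),\ \ 6.75\pi(1)-0.25\pi(2)+1.5\pi(3)\}.$$
This is negative at $e_2$ and $e_3$. It is positive on the segment from $e_1$ to $(0,0.8,0.2)$, which separates them. So every optimal policy has a disconnected continue set.

**Example 3: Theorem 3B does not extend to two stops.** Take $\rho=\frac12$, $r=(40,40,40,8,7)$ and
$$P=\begin{bmatrix}1&0&0&0&0\\1&0&0&0&0\\1&0&0&0&0\\0&0.1&0.45&0&0.45\\0&0&0.5&0&0.5\end{bmatrix}.$$
The matrix $P$ is TP2 and $g=(20,20,20,-4.575,-4.75)$, so (A1) and (A3) hold. The sensor reports the state, except that states 2 and 5 emit the same symbol.

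We use recursion (6) of Appendix B, in which $E_l(x)=r'x-W_l(x)$. Since $E_1\le0$, we have $D_1(x)\le g'x$. Hence $E_2(x)=\min(D_2(x),0)$ whenever $g'x<0$. From state 3 the successive rewards are $40,20,10,\dots$, so $E_2(e_3)=20$. Therefore
$$D_2(e_5)=-4.75+\tfrac12\big[0.5\cdot20+0.5\min(D_2(e_5),0)\big],$$
whose only solution is $D_2(e_5)=0.25$. For $x=0.1e_2+0.45e_5$ we have $g'x=-0.1375<0$, so
$$D_2(e_4)=-4.575+\tfrac12\big[0.45\cdot20+E_2(x)\big]\le-0.075.$$
With two stops remaining, every optimal policy continues at $e_4$ and stops at $e_5$. No optimal policy is monotone on $\mathcal L(e_5)$.

## 5 Conclusion

For discounted multiple stopping with a common stop reward:

(i) Switching curves and nested, star-shaped stopping sets exist for arbitrary dynamics and sensors (Theorem 1).

(ii) Nesting and the segment rule characterize sections of the stopping sets up to approximation (Theorem 2).

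(iii) Order assumptions are needed only for the lines through the worst vertex and the connectedness of the continue set, and only when the reward violates (3) (Theorem 3).

We do not know how many hidden states Theorem 2 requires for a given accuracy.

## Appendix A Preliminaries and Definitions

### A.1 Likelihood ratio order

For nonnegative vectors, write $x\ge_r z$ if $x(j)z(i)\le x(i)z(j)$ for all $i<j$. This says that the matrix with rows $x'$ and $z'$ is TP2. We use the following standard facts [12], [5].

- Products of TP2 matrices are TP2. Nonnegative diagonal matrices are TP2, and so are the 0–1 matrices of nondecreasing maps.
- Consequently, under (A1), $x\ge_r z$ implies $B_yP'x\ge_r B_yP'z$ for each $y$, whatever $B$ is.
- If two probability vectors satisfy $\pi\ge_r\tilde\pi$, there is a coupling of $i\sim\pi$ and $\tilde\imath\sim\tilde\pi$ with $i\le\tilde\imath$. In particular, a TP2 stochastic matrix maps increasing vectors to increasing vectors, and decreasing vectors to decreasing vectors.

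### A.2 Insertion

Let $u=(u_1,u_2,\dots)$ be a decreasing list, put $u_0=+\infty$, and let $a\in\mathbb R$. Inserting $a$ into $u$ gives the decreasing list
$$(a\oplus u)_l=\max\{u_l,\min(a,u_{l-1})\}=\min\{u_{l-1},\max(a,u_l)\}. \tag{4}$$
If $u$ has finite length $k-1$, we put $u_k=-\infty$, and $a\oplus u$ has length $k$.

Insertion is increasing in $a$ and in $u$. Adding a constant to $a$ and to all entries of $u$ adds that constant to all entries of $a\oplus u$.

## Appendix B Value Iteration

Start from $V_l^0=0$ and iterate (1) to obtain $V^k_l$. Define $W^k_l$ and $U^k_l$ accordingly. For each $l$, the iterates converge uniformly on $\Pi$.

**Lemma 1.** *The lists $W(x)=(W_l(x))_l$ and $U(x)=(U_l(x))_l$ are nonnegative and decreasing, and*
$$W(x)=(r'x)\oplus U(x). \tag{5}$$

*Proof.* Suppose that $W^k$ is nonnegative and decreasing in $l$, as it is for $k=0$. Then so is $U^k$. With $a=r'x$,
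$$V^{k+1}_l=\Lambda V^k_{l-1}+\max(a,U^k_l),\qquad V^{k+1}_{l-1}=\Lambda V^k_{l-1}+(a-U^k_{l-1})^+ .$$
The second identity holds for $l=1$ with $U_0^k=+\infty$. Subtracting gives $W^{k+1}=a\oplus U^k$, which is nonnegative and decreasing. Now let $k\to\infty$. ∎

Put $E_l(x)=r'x-W_l(x)$ and $D_0=-\infty$. The operator $\Lambda$ maps $x\mapsto r'x$ to $x\mapsto\rho(Pr)'x$. So (5) can be written as
$$D_l(x)=g'x+\Lambda E_l(x),\qquad E_l=\min\{D_l,\max(0,D_{l-1})\}. \tag{6}$$

**Lemma 2.** *For all $x,z\ge0$ and $l,m\ge1$:*

(i) $D_{l+m-1}(x+z)\ge D_l(x)+D_m(z)$;

(ii) $\rho\,r_-|z|\le U_l(x+z)-U_l(x)\le\rho\,r_+|z|$.

*Proof.* (i) We show by induction on $k$ that
$$W^k_{l+m-1}(x+z)\le W^k_l(x)+W^k_m(z)\quad\text{for all } l,m,x,z.$$
This is clear for $k=0$. If it holds for $W^k$, it holds for $U^k$, because each map $x\mapsto B_yP'x$ is linear. Put $n=l+m-1$. By the second form of (4), there are three cases.

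- Suppose $l\ge2$ and $W^{k+1}_l(x)=U^k_{l-1}(x)$. Then
$$W_n^{k+1}(x+z)\le U^k_{n-1}(x+z)\le U^k_{l-1}(x)+U^k_m(z)\le W^{k+1}_l(x)+W^{k+1}_m(z).$$
- The case $m\ge2$ and $W^{k+1}_m(z)=U^k_{m-1}(z)$ is symmetric.
- Otherwise $W^{k+1}_l(x)=\max(r'x,U^k_l(x))$ and $W^{k+1}_m(z)=\max(r'z,U^k_m(z))$. Their sum is at least $\max(r'(x+z),U^k_n(x+z))$, which is at least $W^{k+1}_n(x+z)$.

In the limit, $U_n(x+z)\le U_l(x)+U_m(z)$, which is (i).

(ii) Suppose that $W^k_l(x+z)-W^k_l(x)$ lies in the interval $[r_-|z|,r_+|z|]$ for all $l,x,z$, as it does for $k=0$. Since $\sum_y|B_yP'z|=|z|$, the bounds in (ii) hold for $U^k$. The interval contains $0$, so it contains the increments of $U^k$. It also contains $r'z$. By Appendix A.2, it contains the increments of $W^{k+1}$. Let $k\to\infty$. ∎

Put $R=r_+-r_-$. Lemma 2(ii) gives $|D_l(x+z)-D_l(x)|\le R|z|$ for $z\ge0$. Comparing each of two vectors $x,\tilde x$ with their componentwise minimum gives
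$$|D_l(x)-D_l(\tilde x)|\le R\,\|x-\tilde x\|_1. \tag{7}$$
Taking $x=0$ in Lemma 2(ii) gives
$$D_1(z)\ge r'z-\rho\,r_+|z|. \tag{8}$$

## Appendix C Proofs of Theorems 1, 2 and 3

### C.1 Proof of Theorem 1

**Threshold property.** Let $\kappa=(1-\rho)r_+>0$. By (8), $D_1(e_1)\ge\kappa$. Lemma 2(i) with $m=1$ gives
$$D_l(x+te_1)\ge D_l(x)+\kappa t\qquad(x\ge0,\ t\ge0). \tag{9}$$
In particular $D_l(e_1)>0$.

For $\bar\pi\in\mathcal H_1$, let $\theta_l(\bar\pi)$ be the least $t\ge0$ with $D_l(\bar\pi+te_1)\ge0$. It exists by (7) and (9). The function $D_l(\bar\pi+te_1)$ is negative for $t<\theta_l(\bar\pi)$, and by (9) it is positive for $t>\theta_l(\bar\pi)$.

For $\gamma<1$, the belief $(1-\gamma)\bar\pi+\gamma e_1$ is a positive multiple of $\bar\pi+te_1$ with $t=\gamma/(1-\gamma)$. So part A holds with $\gamma_l=\theta_l/(1+\theta_l)$.

**Regularity of $\Gamma_l$.** Let $s=R\|\bar\pi-\tilde\pi\|_1/\kappa$. By (7) and (9),
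$$D_l\big(\tilde\pi+(\theta_l(\bar\pi)+s)e_1\big)\ge D_l\big(\bar\pi+\theta_l(\bar\pi)e_1\big)-R\|\bar\pi-\tilde\pi\|_1+\kappa s\ge0.$$
Hence $\theta_l(\tilde\pi)\le\theta_l(\bar\pi)+s$, and the same holds with the two beliefs exchanged. The map $\theta\mapsto\theta/(1+\theta)$ is 1-Lipschitz on $[0,\infty)$, so part B follows.

**Stopping sets.** They are closed by (7) and nested by Lemma 1. Rule (2) is Lemma 2(i) with $x=\lambda\pi$ and $z=(1-\lambda)\tilde\pi$. These three properties do not use the assumption $\max_i r(i)>0$. ∎

### C.2 Proof of Theorem 2

**(b) implies (a).** Suppose (a) fails. Then there is a point outside some $K^n$ that either lies in $K^l$ for some $l<n$, or lies on a segment from $K^l$ to $K^m$ with $n=l+m-1$. Let $F^n$ consist of that point, and let the other sets $F^j$ be empty. The model given by (b) then violates nesting or (2).

For the converse, we construct an auxiliary function on $\mathbb R^d$ and realize it by a model.

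**Tree functions.** Define classes $\mathcal T_k$ of maps from $\mathbb R^d$ to decreasing lists of length $k$. The class $\mathcal T_0$ contains only the map whose value is the empty list. The class $\mathcal T_k$ consists of the finite sums
$$\Phi(x)=\sum_j p_j\,\big[(a_j'x)\oplus\Phi^j(x)\big],\qquad p_j>0,\quad \sum_jp_j=1,\quad a_j\in\mathbb R^d,\quad \Phi^j\in\mathcal T_{k-1}. \tag{10}$$
By induction on $k$, these maps are continuous and vanish at $0$. Moreover, $\mathcal T_k$ contains the zero map and is closed under three operations:

- taking convex combinations;
- precomposing with a linear map;
- adding one linear function to all entries.

**Lemma 3 (Separation).** *Let $A_1,\dots,A_k\subset\mathbb R^d$ be compact, possibly empty. Suppose that whenever $0$ is a convex combination of finitely many points $z_j\in A_{m_j}$, we have $\sum_j(m_j-1)\ge k$. Then some $\Phi\in\mathcal T_k$ satisfies $\Phi_m<0$ on $A_m$ for every $m\le k$.*

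*Proof.* The compact set $\operatorname{conv}A_1$ does not contain $0$. So there is a linear function $b$ that is negative on $A_1$. For $k=1$, take $\Phi_1=b$.

Let $k\ge2$, and assume the lemma for $k-1$. Fix $m\in\{2,\dots,k\}$ and $z\in A_m$. Define $\tilde A_1,\dots,\tilde A_{k-1}$ by $\tilde A_{m-1}=A_{m-1}\cup\{z\}$ and $\tilde A_n=A_n$ otherwise.

These sets satisfy the hypothesis with $k-1$ in place of $k$. To see this, take a convex representation of $0$ by their points. Merge all terms that use $z$ with label $m-1$ into one term, and relabel that term $m$. This raises $\sum_j(m_j-1)$ by at most one, and it yields a representation by points of the original sets. So the sum was at least $k-1$.

By induction, there is $\Psi\in\mathcal T_{k-1}$ with $\Psi_n<0$ on $\tilde A_n$ for all $n\le k-1$. Put $\Phi^{z,m}=0\oplus\Psi\in\mathcal T_k$. By (4):

- for $n<k$, $\ \Phi^{z,m}_n\le\max(0,\Psi_n)=0$ on $A_n$;
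- $\Phi^{z,m}_k\le0$ everywhere;
- $\Phi^{z,m}_m(z)\le\Psi_{m-1}(z)<0$.

The last inequality persists in a neighborhood of $z$. Cover each of $A_2,\dots,A_k$ by finitely many such neighborhoods, and average all the corresponding maps. If these sets are all empty, take the zero map.

The result $\Phi$ has $\Phi_1\le0$ on $A_1$, and $\Phi_m<0$ on $A_m$ for $m\ge2$. By compactness, adding $\varepsilon b$ to all entries, for small $\varepsilon>0$, gives the required map. ∎

**A tree function for the family.** Assume (a), and fix $l\le L$ and $x_0\in F^l$.

Repeated use of (a) shows that a convex combination of points of $K^{m_j}$ lies in $K^n$, where $n=1+\sum_j(m_j-1)$, provided $n\le L$. Since the sets are nested and $x_0\notin K^l$, any such representation of $x_0$ has $\sum_j(m_j-1)\ge l$.

Lemma 3 therefore applies with $k=l$ and $A_m=K^m-x_0$. Let $\Phi$ be the map it provides, and put
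$$\Psi(x)=\Phi\big(x-(\mathbf 1'x)x_0\big)+\eta\,\mathbf 1'x,$$
where the last term is added to every entry. Then $\Psi\in\mathcal T_l$. For small $\eta>0$, we have $\Psi_m<0$ on $K^m$ for all $m\le l$, while all entries of $\Psi(x_0)$ equal $\eta$.

Insert $2L-l$ zeros into $\Psi$ to obtain $\hat\Psi\in\mathcal T_{2L}$. At least $L$ zeros were inserted, so $\hat\Psi_m\ge0$ everywhere for $m\le L$.

On $K^m$, the list $\Psi$ has at most $m-1$ positive entries. For $m\le l$ this holds because $\Psi_m<0$ there, and for $m>l$ because the list has length $l$. Hence $\hat\Psi_m=0$ on $K^m$ for all $m\le L$. Finally, $\hat\Psi_l>0$ in a neighborhood of $x_0$.

Cover each $F^l$ by finitely many such neighborhoods and average all the corresponding maps, taking the zero map if every $F^l$ is empty. This gives $\Phi\in\mathcal T_{2L}$ and $\delta>0$ such that
$$\Phi_l=0\ \text{ on }K^l,\qquad\Phi_l\ge2\delta\ \text{ on }F^l\qquad(l\le L). \tag{11}$$

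**Realization by a model.** Unfolding (10) gives a finite rooted tree whose leaves all have depth $2L$. A node $n$ of depth $t$ carries a map $\Phi^n\in\mathcal T_{2L-t}$, and the root carries $\Phi$. Each child $j$ of $n$ carries a probability $p_j$ and a vector $a_j$, related to $\Phi^n$ by (10). Choose $c>0$ larger than every $|a_j(i)|$.

Order the leaves $\omega$ lexicographically by their paths from the root. Let $p(\omega)$ be the product of the probabilities along the path to $\omega$, and let $n_t(\omega)$ be the ancestor of $\omega$ at depth $t$. The model is as follows.

- *States.* These are the triples $(t,\omega,i)$ with $0\le t\le2L$ and $1\le i\le d$, in lexicographic order, followed by an absorbing state $\partial$.
- *Transitions.* The state $(t,\omega,i)$ moves to $(t+1,\omega,i)$, or to $\partial$ if $t=2L$.
- *Observations.* The state $(t,\omega,i)$ emits $n_t(\omega)$. Nodes are ordered by depth and then lexicographically. The state $\partial$ emits one further symbol, placed last.
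- *Rewards.* The reward is $c+\delta$ if $t=0$, and $\rho^{-t}(a_{n_t(\omega)}(i)+c)$ if $t\ge1$. It is $0$ at $\partial$.

Transitions and observations are given by nondecreasing maps, so (A1) and (A2) hold. Let $\iota(\pi)$ give mass $p(\omega)\pi(i)$ to the state $(0,\omega,i)$.

Start from $\iota(\pi)$. The observations trace a random path down the tree, choosing child $j$ with probability $p_j$, and the conditional law of $i$ remains $\pi$. We claim that at the belief reached at a node $n$ of depth $t$,
$$U=\rho^{-t}\big(\Phi^n_1(\pi)+c,\ \dots,\ \Phi^n_{2L-t}(\pi)+c,\ 0,0,\dots\big).$$

At a leaf, both sides are zero. Suppose the claim holds at the children of $n$. At child $j$, the expected stop reward is $\rho^{-t-1}(a_j'\pi+c)$. This number and the entries $\Phi^j_m(\pi)+c$ are positive. So by (5), at that child $W$ is $\rho^{-t-1}$ times the list $(a_j'\pi)\oplus\Phi^j(\pi)$ shifted by $c$ and followed by zeros. Averaging over $j$, multiplying by $\rho$ and using (10) proves the claim at $n$.

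At the root we obtain $D_l(\iota(\pi))=\delta-\Phi_l(\pi)$ for $l\le L$. With (11), this proves (b).

For the version with a face, use the states $(n,i)$ and $\partial$. Let $(n,i)$ emit $n$ and move to $(j,i)$ with probability $p_j$, or to $\partial$ if $n$ is a leaf. Keep the same rewards, and let $\iota(\pi)$ give mass $\pi(i)$ to $(\text{root},i)$. The observations and expected rewards have the same law as before, so the same computation applies. ∎

### C.3 Proof of Theorem 3

**Reduction.** Level $l$ is two-sided if
$$\pi\in C^l,\ t\ge0\quad\Longrightarrow\quad D_l(\pi+te_S)<0. \tag{12}$$
Indeed, if $C^l$ is empty, it is optimal to stop everywhere. Otherwise (12) and continuity give $D_l(e_S)\le0$. So it is optimal to continue exactly on $C^l\cup\{e_S\}$.

That set is star-shaped about $e_S$. Hence it is connected and the policy is monotone on $\mathcal L(e_S)$. By Theorem 1A, the policy is also monotone on $\mathcal L(e_1)$ and stops at $e_1$, so its stopping set is connected.

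**Proof of part A.** If $r(S)\le0$, then $r_-=r(S)$, and Lemma 2(ii) gives
$$D_l(\pi+te_S)\le D_l(\pi)+t(1-\rho)r(S)\le D_l(\pi).$$
This proves (12).

Next suppose $r(j)\ge\rho r(1)$ for all $j<S$. By (8), $D_1(z)\ge0$ whenever $z\ge0$ and $z(S)=0$. Let $\pi\in C^l$. Then $\pi(S)>0$, because $D_1\le D_l$. With $\lambda=\pi(S)/(\pi(S)+t)$, we can write $\pi=\lambda(\pi+te_S)+z$, where $z\ge0$ and $z(S)=0$. Lemma 2(i) gives
$$0>D_l(\pi)\ge\lambda D_l(\pi+te_S),$$
which proves (12).

Conversely, suppose $r(S)>0$ and $r(j)<\rho r(1)$ for some $j<S$. Let $S$ be absorbing, let every other state move to 1, and let there be a single observation. Then (A1) and (A2) hold, and
$$D_1(e_j)=r(j)-\rho r(1)<0,\qquad D_1(e_S)=(1-\rho)r(S)>0.$$
So no optimal policy is monotone on $\mathcal L(e_S,e_j)$.

**Proof of part B.** Put $f=v-\rho Pv$, $\bar h=h(S)$ and $J=\{i:h(i)>0\}$. By (A3a), $J$ is a final segment of $\{1,\dots,S\}$, possibly empty, and $0\le h\le\bar h$. The equation for $v$ shows that $f=0$ on $J$.

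Define $G^0(x)=r'x$ and $G^{k+1}(x)=\max\{r'x,\Lambda G^k(x)\}$. By contraction, $G^k\to V_1$. By induction, $r'x\le G^k(x)\le v'x$.

*Claim.* For every $k$ and $x\ge0$, there is a vector $\alpha$ with $\|\alpha\|_\infty\le\|r\|_\infty$ such that

1. $\alpha'z\le G^k(z)$ for all $z\ge0$, with equality at $z=x$;
2. $(v-\alpha)'z\le\bar h|z|$ for all $z\ge0$ with $x\ge_r z$.

If $G^k(x)=r'x$, take $\alpha=r$. This covers $k=0$ and $x=0$.

Otherwise $G^k(x)=\Lambda G^{k-1}(x)>r'x$. Let $\alpha_y$ be the vector given by induction for $k-1$ and $B_yP'x$, and set
$$\alpha=\rho\sum_yPB_y\alpha_y.$$
The norm bound and property 1 are immediate. Put $q=v-\alpha$. Property 1 at the vertices gives $q\ge0$. Since $\sum_yB_y=I$,
$$q=f+\rho\sum_yPB_y(v-\alpha_y).$$
If $x\ge_r z$, then $B_yP'x\ge_rB_yP'z$ for every $y$, by (A1) alone. The induction hypothesis then gives $q'z\le f'z+\rho\bar h|z|$. In particular,
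$$q'z\le\bar h|z|\quad\text{if } x\ge_r z\text{ and } z\text{ vanishes outside }J. \tag{13}$$
Because continuing is strictly better at $x$, we also have
$$0\le q'x=v'x-G^k(x)<h'x. \tag{14}$$
So $x$ has positive mass on $J$.

Now take any $z\ge0$ with $x\ge_rz$, and let
$$\lambda=\min\{z(j)/x(j):j\in J,\ x(j)>0\},\qquad\tilde z=(z-\lambda x)^+.$$
On $J$ we have $z\ge\lambda x$. Every $i\notin J$ precedes the minimizing index, so $x\ge_rz$ gives $z(i)\le\lambda x(i)$. Thus $\tilde z$ vanishes outside $J$, and $z\le\lambda x+\tilde z$ with equality on $J$.

For $i<j$ we have $x(j)\,(z-\lambda x)(i)\le x(i)\,(z-\lambda x)(j)$. Taking positive parts shows that $x\ge_r\tilde z$. Using $q\ge0$, (13) and (14),
$$q'z\le\lambda q'x+q'\tilde z\le\lambda h'x+\bar h|\tilde z|\le\bar h\sum_{j\in J}\big(\lambda x(j)+\tilde z(j)\big)\le\bar h|z|.$$
This proves the claim.

Every $x\ge0$ satisfies $x\ge_re_S$. Property 2 with $z=e_S$ gives $\alpha(S)\ge v(S)-\bar h=r(S)$. Property 1 then gives
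$$G^k(x+te_S)\ge G^k(x)+t\,r(S).$$
Letting $k\to\infty$, we find that $V_1(x)-r'x=\max(0,-D_1(x))$ does not decrease when $te_S$ is added to $x$. This proves (12) for $l=1$.

**Proof of part C.** By part A, we may assume $r>0$. Call a function $F$ *$w$-increasing* if
$$F(x)/w'x\ge F(z)/w'z\quad\text{for all nonzero } x,z\ge0\text{ with } x\ge_rz.$$
Since $\pi\ge_r\pi+te_S$, condition (12) follows if $D_l$ is $w$-increasing.

The recursion (6), for levels $1,\dots,l$, is a $\rho$-contraction in the supremum norm on $\Pi$. So we may iterate it from $E=0$. By (4), the corresponding iterates of $W=r'x-E$ remain in $[0,r_+|x|]$. Hence every iterate satisfies
$$s_0\,w'x\le E_l(x)\le s_1\,w'x.$$
The zero function is $w$-increasing, and the property is preserved by minima, maxima and limits. It therefore suffices to show that if $E_l$ is $w$-increasing and satisfies these bounds, then $D_l(x)=g'x+\Lambda E_l(x)$ is $w$-increasing.

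Define the probability distribution
$$\nu_x(y)=\frac{w'B_yP'x}{(Pw)'x}.$$
Let $s(x)\in[s_0,s_1]$ be the mean of $E_l(B_yP'x)/w'B_yP'x$ under $\nu_x$. Then
$$D_l(x)=(g+s(x)\rho Pw)'x.$$

Let $x\ge_rz$. The matrix $P\operatorname{diag}(w)B$ is TP2, so $\nu_x\ge_r\nu_z$. Couple $y\sim\nu_x$ and $\tilde y\sim\nu_z$ so that $y\le\tilde y$. For $i<j$, (A2) gives $B(j,y)B(i,\tilde y)\le B(i,y)B(j,\tilde y)$. Together with $P'x\ge_rP'z$, this yields $B_yP'x\ge_rB_{\tilde y}P'z$. Hence $s(x)\ge s(z)$.

The condition in (A3b) is affine in $s$, so it holds for every $s\in[s_0,s_1]$. Therefore
$$\frac{D_l(x)}{w'x}\ \ge\ \frac{(g+s(z)\rho Pw)'x}{w'x}\ \ge\ \frac{(g+s(z)\rho Pw)'z}{w'z}=\frac{D_l(z)}{w'z}.$$
The second inequality compares the means of the decreasing vector $(g+s(z)\rho Pw)/w$ under the distributions proportional to $w(i)x(i)$ and $w(i)z(i)$, which are ordered by $\ge_r$. ∎

## Appendix D Proof of Proposition 1

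Assume (A1) and (A3). As in [1, Proposition 1], $r=\sum_{k\ge0}\rho^kP^kg$ is a sum of decreasing vectors.

The vector $h$ is the fixed point of the contraction $h\mapsto\max(0,\rho Ph-g)$. This map preserves increasing vectors, so (A3a) holds. With $w=\mathbf 1$, the vector in (A3b) is $g+s\rho\mathbf 1$, which is decreasing.

For the last statement, take $w=r$. Then $s_0\le s_1=1$, and the vector in (A3b) has entries $1-(1-s)\rho\,(Pr)(i)/r(i)$. These are decreasing in $i$ for every $s\le1$. ∎
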